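# Generic Chaining for Quantum Measurement Classes: Optimal Sample Complexity without a Finite Compatible Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Padakandla and Magner bounded the sample complexity of a class of quantum measurements (POVMs) by a sum of VC dimensions over a finite partition into jointly measurable sets. We remove the need for a finite partition. Suppose that the jointly measurable sets have pseudo-dimension at most $d$ and vary in a Lipschitz way over a metric space $\Theta$, possibly uncountable. We prove that

$$O\!\left(\frac{d+\gamma_2(\Theta)^2+\log(1/\delta)}{\epsilon^2}\right)$$

samples suffice in every Hilbert space dimension, where $\gamma_2$ is Talagrand's functional. For every finite $\Theta$ and small $\epsilon$, a matching worst-case lower bound holds. For classes of metric entropy $r^{-p}$ with $p\neq2$, the dimension-free sample complexity improves from $\epsilon^{-2-2p}$ to $\epsilon^{-\max(2,p)}$. The proof chains with operator geometric means, and then repeatedly squares the failure probability at a bounded total cost in samples.

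## 1 INTRODUCTION

Classical learning theory does not pay separately for hypotheses that are close to one another. Chaining charges for each distinction according to its size, and one training set serves all scales. Is this possible when the hypotheses are quantum measurements, which can be arbitrarily close and still incompatible? Does high confidence still cost only an additive number of samples? We answer both questions affirmatively.

**Learning with a continuum of devices:** Theorem 1 of [Padakandla and Magner, 2022] concerns a class partitioned into compatible sets $\mathscr B_1,\dots,\mathscr B_m$. Each set consists of classical post-processings of one root measurement. The stated sample complexity is

$$O\!\left(\frac{\sum_{i=1}^m\mathsf{VC}(\mathscr B_i)+\log(m/\delta)}{\epsilon^2}\right).\tag{1}$$

A device with one continuous setting, such as a rotating polarizer, can already have no finite compatible partition. Their Remarks 5 and 6 raise the questions of reusing samples across sets, relaxing compatibility and proving matching lower bounds. Our Theorems 1 and 2 address these questions.

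**Obstacles:** Rounding the settings to an $\epsilon$-net is wasteful. If the net has $\exp(\epsilon^{-p})$ points, even a bound logarithmic in its size gives $\epsilon^{-2-p}$. To do better we must compare hypotheses at many scales on the same quantum samples. Moreover, boosting confidence by repetition multiplies the sample size by $\log(1/\delta)$.

**Prior Work:** The model is due to [Heidari et al., 2021]. The bounds of [Magner and Padakandla, 2024] allow approximately compatible sets and are polynomial in their number; see also [Das and Magner, 2026]. The bound of [Heidari and Szpankowski, 2024] is logarithmic in the number of extreme points, but contains a shadow norm that can grow with the dimension.

A second line of work treats $m$ arbitrary observables. Threshold search [Bădescu and O'Donnell, 2021] has a $\log^2m$ dependence, and [Fanizza et al., 2024] combine it with covering numbers. The best dimension-free shadow tomography bound we know is $O(\log m\log(m/\delta)/\epsilon^2)$ [Jeronimo et al., 2026, Grewal et al., 2026]. Applied to the net above, it gives $\epsilon^{-2-2p}$. A dimension-dependent alternative appears in [Chen et al., 2026].

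We borrow several ideas:

- Multiplicative weights and their second-order analysis come from [Freund and Schapire, 1997, Cesa-Bianchi et al., 2007].
- Chaining of experts comes from [Cesa-Bianchi and Lugosi, 1999], and generic chaining from [Talagrand, 2014].
- The measurement defined by the derivative of the logarithm is due to [Beigi and Tomamichel, 2023]. Measuring a random prefix of the samples appears in [Jeronimo et al., 2026].
- Measuring a sum of tests follows [Harrow et al., 2017], and almost-product states follow [Renner, 2007].
- The polynomial in our squaring step is the Newton–Schulz step for an inverse square root.

**Notation:** Hilbert spaces are separable, $\|\cdot\|$ is the operator or vector norm, and $\log$ is natural. The letter $c$ denotes positive universal constants that may change between uses. For positive $A,B$ with $A$ invertible, the weighted geometric mean is $A\,\#_a\,B=A^{1/2}(A^{-1/2}BA^{-1/2})^aA^{1/2}$. We write $\mathcal N(\Theta,r)$ for the covering number at radius $r$.

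## 2 MODEL AND PROBLEM STATEMENT

A feature $x$ is encoded in a state $\rho_x$ on $\mathcal H_X$. Labels lie in a finite set $\mathcal Y$. For an unknown distribution $p_{XY}$, one sample has the state

$$\rho=\int\rho_x\otimes|y\rangle\langle y|\,dp_{XY}\qquad\text{on }\mathcal H=\mathcal H_X\otimes\mathcal H_Y .$$

Fix a loss $l:\mathcal Y^2\to[0,1]$; other bounded losses are handled by rescaling. A predictor $h=\{M_z:z\in\mathcal Y\}$ is a POVM on $\mathcal H_X$. Its loss operator and risk are

$$L_h=\sum_{y,z}l(y,z)\,M_z\otimes|y\rangle\langle y|,\qquad l(h)=\operatorname{tr}(\rho L_h).$$

Note that $0\le L_h\le I$. For a class $\mathcal C$ of predictors, put $l^*=\inf_{h\in\mathcal C}l(h)$.

**Defn 1.** The sample complexity $N_{\mathcal C}(\epsilon,\delta)$ is the least $N$ for which some POVM on $\mathcal H^{\otimes N}$, for every $p_{XY}$, returns an $h\in\mathcal C$ with $l(h)\le l^*+\epsilon$ with probability at least $1-\delta$.

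## 3 METRIC FINE-GRAININGS AND A NEW LEARNING RULE

### 3.1 Metric Fine-Grainings

Let $(\Theta,\Delta)$ be a pseudometric space with $\Delta\le1$. For each $\theta\in\Theta$, take a POVM $\{G^\theta_w:w\in\mathcal W_\theta\}$ on $\mathcal H_X$ with countably many outcomes, and a nonempty set $\mathcal A_\theta$ of stochastic matrices $\alpha(z|w)$. Define

$$f_\alpha(w,y)=\sum_z\alpha(z|w)\,l(y,z),\qquad \mathcal F_\theta=\{f_\alpha:\alpha\in\mathcal A_\theta\},$$

$$G^\theta(g)=\sum_{w,y}g(w,y)\,G^\theta_w\otimes|y\rangle\langle y|.$$

The predictor that measures $G^\theta$ and then applies $\alpha$ has loss operator $G^\theta(f_\alpha)$.

**Defn 2.** These data form a *metric fine-graining* of $\mathcal C$ if $\mathcal C$ is the set of all such predictors and the following holds whenever $\Delta(\theta,\theta')<1$. We have $\mathcal W_\theta=\mathcal W_{\theta'}$ and $\mathcal A_\theta=\mathcal A_{\theta'}$, and for all $f,f'\in\mathcal F_\theta$,

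$$\|G^\theta(f)-G^{\theta'}(f)\|\le\Delta(\theta,\theta'),\qquad G^\theta(|f-f'|)\le2\,G^{\theta'}(|f-f'|)+\Delta(\theta,\theta')^2I.\tag{2}$$

Its *dimension* $d$ is the largest pseudo-dimension of any $\mathcal F_\theta$, ignoring outcomes that no $\rho_x$ can produce. The pseudo-dimension of a function class is the VC dimension of the sets $\{(o,t):f(o)>t\}$.

**Ex. 1.** A compatible partition is a metric fine-graining for the discrete metric.

**Ex. 2.** Every class has a metric fine-graining with $d=0$. Take $\Theta=\mathcal C$, $\Delta(h,h')=\|L_h-L_{h'}\|$, and only the identity post-processing.

**Ex. 3.** Suppose that a tunable isometry $V_\theta$ is followed by a fixed detector and any post-processing from a fixed set. Then $\Delta=\min(1,2\|V_\theta-V_{\theta'}\|)$ satisfies (2). The second inequality holds because, for $0\le A\le I$ and unit $u$,

$$\|A^{1/2}V_\theta u\|^2\le2\|A^{1/2}V_{\theta'}u\|^2+2\|V_\theta-V_{\theta'}\|^2.$$

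For a partition $\mathcal P$, let $\mathcal P(\theta)$ be the cell containing $\theta$.

**Defn 3.** $\Lambda_K(\Theta)$ is the least $\Lambda\ge1$ for which there are successively finer partitions $\mathcal P_0,\dots,\mathcal P_K$ of $\Theta$ with

$$\log|\mathcal P_k|\le4^k\Lambda\ \text{ for all }k,\qquad\sup_\theta\sum_{k=0}^K2^k\operatorname{diam}\mathcal P_k(\theta)\le\tfrac12 .$$

### 3.2 A Cascade of Geometric Means

Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Set

$$K=\lceil\log_2(1/\epsilon)\rceil+10,\qquad\beta=2^{-K}/100,\qquad\nu=\lceil\log_2\log(1/\delta)\rceil,\qquad q=10^5\,2^\nu,$$

$$\Xi=\Lambda_K+6(d+1),\qquad T=\lceil(4\Xi+2q)/\beta^2\rceil,\qquad b=5000,\qquad b'=12(b+11).$$

**Defn 4.** Let $(W_h)$ be a countable, uniformly bounded family of positive operators on $\mathcal H$, and let $\mathcal R$ be a register. A *weight system* for $(W_h)$ consists of operators $F_{t,h}\ge0$ on $\mathcal R\otimes\mathcal H^{\otimes t}$, for $0\le t\le T$. The totals $S_t=\sum_hF_{t,h}$ must be bounded and invertible, with

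$$S_0=I,\qquad S_{t+1}\le\sum_hF_{t,h}\otimes W_h.\tag{3}$$

We construct a weight system for $W_h=I-\beta L_h$ from a tree.

**The tree.** Fix partitions as in Defn. 3 and a representative of each cell. A node $v$ at level $k$ is a sequence $(A_j,f_j)_{j\le k}$ of nested cells $A_j\in\mathcal P_j$ and functions $f_j\in\mathcal F_{\theta_j}$, where $\theta_j$ represents $A_j$. Since $\operatorname{diam}A_0<1$, these function classes coincide. Along a path, put

$$s_{-1}=1,\qquad s_k=\operatorname{diam}A_k+\tfrac12\,4^{-k},\qquad\beta_k=\beta\,2^k/s_{k-1}.$$

Call level $k$ *open* if $\beta_k\le1/100$, and *closed* otherwise. This is determined by the parent node, and level $0$ is open.

Reserve disjoint registers $\mathcal R_0,\dots,\mathcal R_K$ of $n'$ samples each. Here $n'$ is the sample size in Fact 2(b) for $u=\beta/4$ and failure probability $4^{-q}/(2K+2)$. The following experiment selects a child at level $k$.

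1. Choose $A_k$ uniformly among the cells of $\mathcal P_k$ inside the parent cell (inside $\Theta$ if $k=0$).
2. If the level is closed, set $f_k=f_{k-1}$.
3. If it is open, measure $G^{\theta_k}$ and the label on each sample of $\mathcal R_k$. Form an empirical $L_1$ net of $\mathcal F_{\theta_k}$ as in Fact 2(a), of radius $u_k/4$, where $u_k=\max(16^{-k}/4,\beta)$. Choose $f_k$ uniformly from the net.

This experiment is not actually performed. We use only its POVM $(E_{v'})$ on $\mathcal R_k$, indexed by the countably many possible children $v'$.

**The weights.** For a node $v$ at level $k$, put

$$D_0=G^{\theta_0}(f_0),\qquad D_j=G^{\theta_j}(f_j)-G^{\theta_{j-1}}(f_{j-1}),\qquad H_v=\sum_{j\le k}\beta_jD_j,\qquad P_v=I-H_v .$$

A leaf, at level $K$, represents a predictor $h\in\mathcal C$ with $L_h=G^{\theta_K}(f_K)$. For a leaf, set $S^v_t=P_v^{\otimes t}$. At levels $k<K$, set

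$$S^v_t=P_v^{\otimes t}\ \#_{\beta_k/\beta_{k+1}}\ \Big(\sum_{v'\text{ child of }v}E_{v'}\otimes S^{v'}_t\Big),\tag{4}$$

with identities on the registers understood. At the root, take $\sum_vE_v\otimes S^v_t$ over the nodes of level $0$.

Finally, let $n=(K+1)n'$. Average the root operator over all placements of the $n$ register samples within a block $\mathcal R$ of $2n+q$ samples. Call the result $S_t$. Lemma 1 supplies the operators $F_{t,h}$. The operator $S_T$ acts on $M=2n+q+T$ samples.

### 3.3 Checked Rules

**Defn 5.** An $(N,r,\tau)$-*checked rule* is specified by an inner POVM on $N-2r$ samples, with outcomes in $\mathcal C\cup\{\bot\}$. It randomly permutes $N$ samples and splits them into blocks $B,C,U$ of sizes $N-2r,r,r$. It applies the inner POVM to $B$.

On an outcome $h\in\mathcal C$, it measures $\{L_h,I-L_h\}$ on each sample of $C$, recording $1$ for $L_h$. It returns $h$ if the mean $Z_C$ of these bits is at most $\tau$. In all other cases it returns $\bot$. The block $U$ is untouched.

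Let $\Phi_h$ ($h\in\mathcal C$) and $R$ (for $\bot$) be the POVM elements of a checked rule, and put $V=I+R/2$. Its $(r',\kappa)$-*refinement* is the $(N+2r',r',\tau+\kappa)$-checked rule with inner POVM

$$V\Phi_hV\quad(h\in\mathcal C),\qquad I-V(I-R)V=\tfrac14(3R^2+R^3)\quad(\text{outcome }\bot).\tag{5}$$

**Algorithm 1: The cascade rule**

1. Measure the observable $S_T$ on $M$ samples. From the outcome $s$, compute $\sigma=\beta\lceil-\log s/(\beta^2T)\rceil+\beta$ and $\tau_0=\sigma+b'\beta$. If $\tau_0\notin[0,1]$, return any predictor.
2. Put $L_\bot=\tau_0I$, $\hat F_{t,\bot}=\frac12(1-\beta\tau_0)^tI$ and $\hat F_{t,h}=\frac12F_{t,h}$. With $\hat S_t$ their total, define the POVM
$$\hat E_h=\frac1T\sum_{t<T}\int_0^\infty(\hat S_t+u)^{-1}\hat F_{t,h}(\hat S_t+u)^{-1}du,\qquad h\in\mathcal C\cup\{\bot\}.$$
3. Let Rule $0$ be the $(3M,M,\tau_0)$-checked rule with inner POVM $\hat E$.
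4. Put $a_j=2^{(j-\nu)/4}$. For $0\le j<\nu$, let Rule $j+1$ be the $(\lceil a_{j+1}M\rceil,a_j\beta)$-refinement of Rule $j$.
5. Run Rule $\nu$ on fresh samples. Return its output, replacing $\bot$ by any predictor.

## 4 AN UPPER BOUND ON THE SAMPLE COMPLEXITY

### 4.1 Sample Complexity of the Cascade Rule

Talagrand's functional is

$$\gamma_2(\Theta)=\inf\sup_\theta\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal Q_j(\theta).$$

The infimum is over successively finer partitions with $|\mathcal Q_0|=1$ and $|\mathcal Q_j|\le2^{2^j}$.

**Theorem 1.** *Let $\mathcal C$ have a metric fine-graining of dimension $d$ over $\Theta$. For all $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, with $K=\lceil\log_2(1/\epsilon)\rceil+10$,*

$$N_{\mathcal C}(\epsilon,\delta)\le c\,\frac{d+\Lambda_K(\Theta)+\log(1/\delta)}{\epsilon^2}.$$

*In particular,*

$$N_{\mathcal C}(\epsilon,\delta)\le c\,\frac{d+\gamma_2(\Theta)^2+\log(1/\delta)}{\epsilon^2}.$$

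The second bound follows from the first. Take nearly optimal partitions $\mathcal Q_j$ and the least $j_0\ge0$ with $2^{j_0/2}>2\gamma_2$. The partitions $\mathcal P_k=\mathcal Q_{j_0+2k}$ show that $\Lambda_K\le2^{j_0}\le c(1+\gamma_2^2)$.

**Corollary 1.** *If $\log\mathcal N(\Theta,r)\le Ar^{-p}$ for $0<r\le1$, then*

$$N_{\mathcal C}(\epsilon,\delta)=O_p\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+A\,\psi_p(\epsilon)\right),\qquad\psi_p(\epsilon)=\begin{cases}\epsilon^{-2},&p<2,\\ \epsilon^{-2}\log^2(2/\epsilon),&p=2,\\ \epsilon^{-p},&p>2.\end{cases}$$

*Proof.* Let $\mathcal P_k$ be the common refinement of partitions obtained from covers of radii $r_j=(2A/(4^j\Lambda))^{1/p}$, for $j\le k$. Then $\log|\mathcal P_k|\le4^k\Lambda$, and its cells have diameter at most $2r_k$. Defn. 3 is satisfied once $\Lambda\ge1$ and $\Lambda\ge2A\big(4\sum_{k\le K}2^{k(1-2/p)}\big)^p$. ∎

**Ex. 4.** In Ex. 3, let $V_\theta$ be the phase mask $e^{i\theta(\cdot)}$ on $L^2[0,1]$, where $\theta$ is $1$-Lipschitz and $\theta(0)=0$. Let the detector measure in the Fourier basis. There is a continuum of incompatible root measurements, and $\log\mathcal N(\Theta,r)\asymp1/r$ as $r\to0$. A bound logarithmic in the size of an $\epsilon$-net would be of order $\epsilon^{-3}$. Corollary 1 gives $O((d+\log(1/\delta))/\epsilon^2)$, the order needed for a single fixed mask.

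**Remark 1.** In Ex. 1 we have $\Lambda_K\le\max(1,\log m)$. For binary labels, Theorem 1 therefore implies (1), since $d\le\max_i\mathsf{VC}(\mathscr B_i)$. Here we read shattering in (1) as follows: on some tuple of features, each label string has positive probability under some member of $\mathscr B_i$.

To check the inequality, suppose that $(w_t,y_t)_{t\le r}$ is pseudo-shattered. Each $f_\alpha(w_t,y_t)$ is affine in $\alpha(1|w_t)$. Hence every string $z\in\{0,1\}^r$ has an $\alpha$ with $\alpha(z_t|w_t)>0$ for all $t$. Any features $x_t$ that can produce the outcomes $w_t$ are then shattered.

### 4.2 Proof of Theorem 1: Outline

Operator concavity shows that the geometric means in (4) preserve (3) (Sec. A.1). An increment at level $k$ then costs $\beta_k$ times its second moment, plus its description length divided by $\beta_kT$. Summing along the path of a nearly optimal predictor bounds $S_T$ from below (Sec. A.2).

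This lower bound locates $l^*$ (Sec. A.3). It also shows that Rule $0$ succeeds with constant probability, even on states that differ from the true product state at $q$ samples (Sec. A.4). Each refinement uses some of this tolerance to square the failure probability (Sec. A.5). The costs of the refinements form a geometric series (Sec. A.6).

## 5 OPTIMALITY FOR EVERY FINITE METRIC SPACE

**Theorem 2.** *There are universal constants $c,\delta_0>0$ with the following property. Let $\Theta$ be a finite metric space of diameter at most $1$, let $d\ge1$ and $\delta\le\delta_0$, and let $\epsilon$ be sufficiently small in terms of $\Theta$. Some class with a metric fine-graining over $\Theta$, of dimension at most $d$, satisfies*

$$N_{\mathcal C}(\epsilon,\delta)\ge c\,\frac{d+\gamma_2(\Theta)^2+\log(1/\delta)}{\epsilon^2}.$$

Thus no functional of smaller order can replace $\gamma_2$ in Theorem 1. The classes in the proof are classical. In this worst-case sense, incompatibility costs only a constant factor. An individual class may be easier than the bound indicates.

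## 6 CONCLUSION, OPEN PROBLEMS

Generic chaining and an additive cost of confidence both carry over to POVM classes. Algorithm 1 uses joint measurements across samples. We make no claim about its running time and have not optimized its constants. It selects a good predictor without estimating every risk, so it does not settle the optimal rate of shadow tomography. An efficient implementation, and faster rates under low noise, are natural next problems.

# Supplementary Material

## A FULL PROOF OF THEOREM 1

### A.1 The Cascade Is a Weight System

Along every path, $s_k$ is nonincreasing, and Defn. 3 gives

$$s_k\le2^{-k},\qquad\beta_{k+1}\ge2\beta_k,\qquad\sum_{k=0}^K2^ks_{k-1}\le4.\tag{6}$$

In particular, the open levels form an initial segment. At an open level, $\|D_k\|\le1$. At a closed level, (2) gives $\|D_k\|\le s_{k-1}$. Therefore

$$\|H_v\|\le\tfrac2{100}+\beta2^{K+1}=\tfrac1{25}.$$

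All totals in the construction consequently lie between $(24/25)^tI$ and $(26/25)^tI$.

**Lemma 1.** *The operators $S_t$ are the totals of a weight system for $(I-\beta L_h)$, where $h$ ranges over a countable subset of $\mathcal C$.*

*Proof.* Property (3) is preserved by mixtures, whether the coefficients are probabilities or a POVM on a separate register.

Now let $(F_{t,h})$ be any weight system for $(W_h)$, with totals $S_t$. Let $P$ be positive and invertible, and let $0<a<1$. We claim that $P^{\otimes t}\#_aS_t$ are the totals of a weight system for $((1-a)P+aW_h)$.

Conjugating by tensor powers of $P^{-1/2}$ reduces the claim to $P=I$. With $\varphi(x)=x^a$, Fact 1 and (3) give

$$S_{t+1}^a\le S_t^a\otimes I+\sum_hD\varphi_{S_t}[F_{t,h}]\otimes(W_h-I).$$

The positive operators $F'_{t,h}=a^{-1}D\varphi_{S_t}[F_{t,h}]$ sum to $S_t^a$. So the right side equals $\sum_hF'_{t,h}\otimes((1-a)I+aW_h)$, proving the claim.

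Apply the claim from the leaves upward. The leaf with path $v_0,\dots,v_K$ receives the operator $\sum_k\pi_kP_{v_k}$, where

$$\pi_k=\beta/\beta_k-\beta/\beta_{k+1}\quad(k<K),\qquad\pi_K=\beta/\beta_K.$$

Since $\sum_{k\ge j}\pi_k=\beta/\beta_j$ and $\beta_0=\beta$,

$$\sum_k\pi_k=1,\qquad\sum_k\pi_kH_{v_k}=\beta\sum_jD_j=\beta L_h.\tag{7}$$

The leaf's operator is thus $I-\beta L_h$. ∎

### A.2 A Lower Bound on the Total Weight

Fix $\rho$ and a purification $\psi$, used only in the analysis. Operators of the algorithm act trivially on the purifying systems.

Put $Q=I-|\psi\rangle\langle\psi|$. For a set $U$ of samples, let $Q_U$ be the sum of the copies of $Q$ on those samples. Let $\Pi_x$ project onto the subspace where the sum over all samples under discussion is at most $x$. A state has *radius $x$* if it is supported there. This property is preserved by permutations and partial traces. Write $\Omega=(2^{-Q})^{\otimes T}$.

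**Lemma 2.** *Let $H$ be Hermitian with $\|H\|\le1/25$. Put $\mu=\langle\psi|H|\psi\rangle$ and $z=\|H\psi\|$. Then*

$$e^{-\mu-6z^2}\,2^{-Q}\le I-H\le e^{-\mu+6z^2}\,2^{Q}.$$

*Proof.* On a vector $t\psi+u$ with $u\perp\psi$, the cross term of $H$ is at most $2z|t|\|u\|\le4z^2|t|^2+\|u\|^2/4$ in absolute value. Hence

$$(1-\mu-4z^2)(I-Q)+0.71\,Q\le I-H\le(1-\mu+4z^2)(I-Q)+1.29\,Q.$$

Now use $|\mu|\le z\le1/25$ and $e^{-x-x^2}\le1-x\le e^{-x}$ for $|x|\le1/2$. ∎

**Lemma 3.** *Put $\lambda=e^{-\beta T(l^*+b\beta)}$. There is an operator $\Gamma\ge0$ on $\mathcal R$ such that*

$$S_T\ge\lambda\,\Gamma\otimes\Omega,\qquad\operatorname{tr}\big(\omega(I+\Gamma)^{-1}\big)\le2^{1-q}\ \text{ for every state }\omega\text{ of radius }q.$$

*Proof.* Write $p_\theta(g)=\operatorname{tr}(\rho\,G^\theta(g))$. Choose $\theta^*$ and $f^*\in\mathcal F_{\theta^*}$ with $p_{\theta^*}(f^*)\le l^*+\beta$. Consider the cells $A_k=\mathcal P_k(\theta^*)$. They fix all the $\theta_k$, $s_k$ and $\beta_k$. Call a node or path *good* if it uses these cells and satisfies $p_{\theta_k}(|f_k-f^*|)\le u_k$ at each of its open levels.

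*Good children have substantial weight.* At an open level $k$, let $\Gamma_k$ be the POVM element on $\mathcal R_k$ for the event that the net contains an $f$ with $p_{\theta_k}(|f-f^*|)\le u_k$. At a closed level, put $\Gamma_k=I$.

The classes $\{(f-f^*)_+\}$ and $\{(f^*-f)_+\}$ have pseudo-dimension at most $d$, because they are pointwise monotone transforms of $\mathcal F_{\theta_k}$. Apply Fact 2(b) to both. Except with probability $4^{-q}/(K+1)$, the net point nearest to $f^*$ satisfies

$$p_{\theta_k}(|f-f^*|)\le u_k/2+\beta/2\le u_k.$$

So $\Gamma'=\bigotimes_k\Gamma_k$ satisfies $0\le\Gamma'\le I$ and $\operatorname{tr}(\rho^{\otimes n}\Gamma')\ge1-4^{-q}$.

By Fact 2(a), the logarithm of the net size is at most $6(d+1)4^k$. Hence the good level-$k$ children of a good parent satisfy

$$\sum_{v'\text{ good}}E_{v'}\ge e^{-4^k\Xi}\,\Gamma_k.\tag{8}$$

*Good paths have small increments.* Since $u_k\le s_k^2+\beta$, condition (2) gives, for open $k$ and all $\theta\in A_k$,

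$$p_\theta(|f_k-f^*|)\le3s_k^2+2\beta.\tag{9}$$

For open $k\ge1$, write

$$D_k=G^{\theta_k}(f_k-f_{k-1})+\big(G^{\theta_k}(f_{k-1})-G^{\theta_{k-1}}(f_{k-1})\big).$$

Kadison's inequality gives $G^\theta(g)^2\le G^\theta(g^2)\le G^\theta(|g|)$ when $|g|\le1$. With (2) and (9), this yields

$$\|D_k\psi\|^2\le2(6s_{k-1}^2+4\beta)+2s_{k-1}^2=14s_{k-1}^2+8\beta.$$

At level $0$ and at closed levels, $\|D_k\psi\|\le s_{k-1}$. The open rates sum to at most $1/50$, so (6) gives

$$\sum_k\beta_k\|D_k\psi\|^2\le57\beta.$$

By Cauchy–Schwarz,

$$\|H_{v_k}\psi\|^2\le\Big(\sum_{j\le k}\beta_j^{1/2}\Big)\sum_{j\le k}\beta_j^{3/2}\|D_j\psi\|^2.$$

Use $\pi_k\le\beta/\beta_k$ and sum two geometric series of ratio $2^{-1/2}$. Since $(1-2^{-1/2})^{-2}<12$,

$$\sum_k\pi_k\|H_{v_k}\psi\|^2\le12\beta\sum_j\beta_j\|D_j\psi\|^2\le684\beta^2.\tag{10}$$

*Good leaves have small risk.* Let $k_0$ be the last open level. If $k_0<K$, then $\beta_{k_0+1}>1/100$ gives $s_{k_0}<2^{k_0+1-K}$. With (6), this implies $s_{k_0}^2\le2^{1-K}=200\beta$. The same bound holds if $k_0=K$. By (2) and (9), the leaf $h$ satisfies

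$$l(h)=p_{\theta_K}(f_{k_0})\le l^*+\beta+s_K+3s_{k_0}^2+2\beta\le l^*+703\beta.\tag{11}$$

*Passing up the tree.* Put $e_v=\langle\psi|H_v|\psi\rangle+6\|H_v\psi\|^2$. Lemma 2 gives $P_v^{\otimes T}\ge e^{-Te_v}\Omega$. The geometric mean is monotone in both arguments. For $0\le A\le I$ and scalars $x,y>0$, it also satisfies

$$(xI\otimes\Omega)\,\#_a\,(yA\otimes\Omega)=x^{1-a}y^aA^a\otimes\Omega\ge x^{1-a}y^aA\otimes\Omega.$$

Induction from the leaves, using (4) and (8), therefore bounds the root operator below by

$$\exp\Big(-\sum_k\frac\beta{\beta_k}4^k\Xi-T\sup_{\text{good paths}}\sum_k\pi_ke_{v_k}\Big)\,\Gamma'\otimes\Omega.\tag{12}$$

The first sum is at most $4\Xi$ by (6). By (7), (10) and (11), the supremum is at most $\beta l^*+4807\beta^2$.

*Averaging over placements.* Let $\Gamma$ be $4^q$ times the average of $\Gamma'$ over placements. Since $4\Xi+q\log4\le\beta^2T$, (12) proves the first assertion.

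For the second, put $\Psi=\psi^{\otimes n}$. For unit $u$, splitting $I=\Gamma'+(I-\Gamma')$ and applying Cauchy–Schwarz gives

$$|\langle\Psi|u\rangle|\le\langle u|\Gamma'|u\rangle^{1/2}+2^{-q}.$$

Hence $\Gamma'+4^{-q}I\ge\frac12|\Psi\rangle\langle\Psi|$.

A random $n$-subset of $2n+q$ samples avoids any given set of at most $q$ samples with probability at least $2^{-q}$. So the average of $|\Psi\rangle\langle\Psi|$ over placements is at least $2^{-q}\Pi_q$. It follows that $I+\Gamma\ge2^{q-1}\Pi_q$, and thus $\|\Pi_q(I+\Gamma)^{-1/2}\|^2\le2^{1-q}$. ∎

### A.3 Locating the Optimal Risk

By (3), the outcome $s$ in Step 1 has mean at most $(1-\beta l^*)^T$. Markov's inequality gives

$$\Pr\big(s>e^{-\beta T(l^*-\beta)}\big)\le e^{-\beta^2T}\le2^{-q}.$$

For the other tail, take expectations in $\psi^{\otimes M}$. Inversion reverses operator order, and $\Omega$ fixes $\psi^{\otimes T}$. Lemma 3 therefore gives

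$$\Pr(s<\lambda)\le2\big\langle(I+S_T/\lambda)^{-1}\big\rangle\le2\big\langle(I+\Gamma)^{-1}\big\rangle\le4\cdot2^{-q}.$$

Except with probability $5\cdot2^{-q}$, we thus have

$$l^*\le\sigma\le l^*+(b+2)\beta.\tag{13}$$

Fix such a $\sigma$ from now on. If $\tau_0>1$, every predictor has excess risk at most $(b+b'+2)\beta\le\epsilon$. We may therefore assume $\tau_0\le1$.

### A.4 Constant Confidence on Nearby States

**Lemma 4.** *On every state of radius $q$, Rule $0$ returns $\bot$ with probability at most $1/6$.*

*Proof.* After the random permutation, the state $\omega$ is permutation invariant. Let $\hat h$ be the inner outcome and $Z=Z_C$. For the analysis, perform the check also when $\hat h=\bot$, using $L_\bot$, and put $l(\bot)=\tau_0$.

The operators $\hat F_{t,h}$ form a weight system. Fact 1 with $\varphi=\log$ gives

$$\log\hat S_{t+1}\le\log\hat S_t\otimes I-\beta\sum_hD\log_{\hat S_t}[\hat F_{t,h}]\otimes L_h.$$

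Sum over $t<T$. Permutation invariance lets us move each factor $L_h$ to a sample in $C$, so

$$\beta T\,\mathbb EZ\le-\operatorname{tr}(\omega\log\hat S_T).\tag{14}$$

Put $\mu=e^{-(b'+3)\beta^2T}$. By (13), $(1-\beta\tau_0)^T\ge\lambda\mu$. Lemma 3 then gives

$$\hat S_T\ge\tfrac12\lambda\,(\Gamma+\mu I)\otimes\Omega.$$

For $x\ge0$ we have $-\log(x+\mu)\le2\log(1/\mu)/(1+x)$, as one sees by treating $x<1$ and $x\ge1$ separately. By operator monotonicity of the logarithm, the right side of (14) is at most

$$\beta T(l^*+b\beta)+(q+1)\log2+2^{2-q}(b'+3)\beta^2T.$$

Each of the last two terms is at most $\beta^2T$. Hence $\mathbb EZ\le l^*+(b+2)\beta$.

Next apply the upper bound of Lemma 2 with $H=\beta L_h$:

$$\mathbb E\big[e^{\beta Ml(\hat h)}(1-\beta)^{MZ}\big]=\sum_he^{\beta Ml(h)}\operatorname{tr}\big(\omega\,\hat E_h\otimes(I-\beta L_h)^{\otimes M}\big)\le e^{6\beta^2M}2^q.$$

Since $1-\beta\ge e^{-\beta-\beta^2}$ and $\beta^2M\ge2q$, we obtain $\mathbb Ee^{\beta M(l(\hat h)-Z)}\le e^{8\beta^2M}$. Jensen's inequality gives

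$$\mathbb E(l(\hat h)-Z)_+\le\frac{\log(1+e^{8\beta^2M})}{\beta M}\le9\beta.$$

Always $l(\hat h)\ge l^*$. Therefore both $\mathbb E(l(\hat h)-l^*)$ and $\mathbb E(Z-l^*)_+$ are at most $(b+11)\beta$. Since $\tau_0\ge l^*+b'\beta$, Markov's inequality bounds each of $\Pr(\hat h=\bot)$ and $\Pr(Z>\tau_0)$ by $1/12$. ∎

### A.5 Squaring the Failure Probability

**Lemma 5.** *Let $R$ and $R'$ be the $\bot$-elements of an $(N,r,\tau)$-checked rule and its $(r',\kappa)$-refinement. Suppose $r,r'\ge pN$ with $p>0$, and let $0<\kappa\le1$ and $0<g\le x$. Then*

$$\|\Pi_{x-g}R'\Pi_{x-g}\|\le\|\Pi_xR\Pi_x\|^2+4e^{-pg^2/(8x)}+6e^{-p^2N\kappa^2/32}.$$

*Proof.* Take an input of radius $x-g$. After the random permutation, let $\omega$ be its marginal on the $N$ inner samples and the new checking block $C'$. This state is permutation invariant and has radius $x-g$. By (5), the probability of $\bot$ is at most

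$$\operatorname{tr}(\omega R^2)+\operatorname{tr}(J\,V\omega V).\tag{15}$$

Here $J$ is the POVM element for the event that the old rule returns some $h\in\mathcal C$ and testing $h$ on $C'$ gives $Z_{C'}>\tau+\kappa$.

Conditioning the old rule on its untouched block gives $R=\mathbb E_UR_U$. The set $U$ is a uniform $r$-subset, and $0\le R_U\le I$ acts trivially on $U$. Similarly $V=\mathbb E_UV_U$, where $V_U=I+R_U/2$ has norm at most $3/2$.

*The first term.* Let $\Sigma_U$ project onto $Q_U\le(r/N)(x-g/2)$. It commutes with $R_U$. For unit vectors $u\in\operatorname{ran}\Pi_{x-g}$ and $u'\in\ker\Pi_x$,

$$|\langle u'|R_U|u\rangle|\le\|\Sigma_Uu'\|+\|(I-\Sigma_U)u\|.$$

The copies of $Q$ commute. Given their values, $Q_U$ is hypergeometric. Fact 3 therefore bounds the mean square of each term on the right by $e^{-pg^2/(8x)}$. Thus $\|(I-\Pi_x)R\Pi_{x-g}\|^2\le4e^{-pg^2/(8x)}$, and

$$\operatorname{tr}(\omega R^2)\le\|R\Pi_{x-g}\|^2\le\|\Pi_xR\Pi_x\|^2+4e^{-pg^2/(8x)}.$$

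*The second term.* Write $J=\mathbb E_\varsigma J_\varsigma$, where $\varsigma$ is the permutation used by the old rule, with inner block $B$ and checking block $C$. Draw $U$ independently of $\varsigma$, and put $O=U\cap C$. By Fact 3,

$$\mathbb Ee^{-|O|\kappa^2/8}\le\exp\big(-(1-e^{-\kappa^2/8})\,r^2/N\big)\le\xi:=e^{-p^2N\kappa^2/16}.$$

Split $J_\varsigma=J^1+J^2$ according to the recorded bits. The part $J^1$ includes the condition that $O$ is empty or $Z_O>\tau+\kappa/2$, and $J^2$ is the rest. Expanding one factor $V$ and applying Cauchy–Schwarz gives

$$\operatorname{tr}(JV\omega V)\le\sum_{i=1}^2\mathbb E_{\varsigma,U}\sqrt{\operatorname{tr}(J^iV_U\omega V_U)\,\operatorname{tr}(J^iV\omega V)}.\tag{16}$$

Every trace on the right is at most $9/4$.

For $i=1$, fix $\varsigma$ and any bit string on $C$ with mean at most $\tau$. Given its size, $O$ is a uniform subset of $C$. So the additional condition has probability at most $\mathbb Ee^{-|O|\kappa^2/2}\le\xi$. As $V\omega V$ does not depend on $U$,

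$$\mathbb E\operatorname{tr}(J^1V\omega V)\le\tfrac94\,\xi.$$

For $i=2$, fix both $\varsigma$ and $U$. The operator $V_U\omega V_U$ is invariant under permutations of $O\cup C'$, and this set is disjoint from $B$. After normalizing and conditioning on the inner outcome, the bits on $O\cup C'$ are therefore exchangeable.

The event $J^2$ requires $Z_{C'}-Z_O>\kappa/2$. Then either $Z_{C'}$ exceeds the pooled mean by $\kappa/4$, or $Z_O$ falls below it by $\kappa/4$. Fact 3 gives

$$\mathbb E\operatorname{tr}(J^2V_U\omega V_U)\le\tfrac94\big(e^{-r'\kappa^2/8}+\mathbb Ee^{-|O|\kappa^2/8}\big)\le\tfrac94\cdot2\xi.$$

By Jensen's inequality, (16) is at most $\frac94(1+\sqrt2)\sqrt\xi\le6\sqrt\xi$. Substituting both bounds into (15) proves the lemma. ∎

### A.6 Combining the Bounds

We have $\sum_{j=0}^\nu a_j<7$, $a_j^4=2^{j-\nu}$ and $a_jM\ge1$. Hence every Rule $j$ uses between $3M$ and $31M$ samples and has threshold at most $\tau_0+7\beta$.

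Put $x_j=q\big(1-\sum_{i<j}a_i/7\big)>0$. Let $\eta_j$ be the supremum of the probability that Rule $j$ returns $\bot$, over states of radius $x_j$. Apply Lemma 5 with

$$p=a_j/31,\qquad g=a_jq/7,\qquad\kappa=a_j\beta.$$

The two exponents are at least $a_j^3q/12152$ and $a_j^4\beta^2M/10251$. Both are at least $6\cdot2^j$, so

$$\eta_{j+1}\le\eta_j^2+10e^{-6\cdot2^j}.$$

Lemma 4 gives $\eta_0\le1/6<1/(2e)$. By induction, $\eta_j\le\frac12e^{-2^j}$. In particular $\eta_\nu\le\delta/2$.

The actual input to Rule $\nu$ is a product of copies of $\psi$, so it has radius $0$. Its final check uses $M$ samples independent of the inner outcome. By Hoeffding's inequality, the probability of returning a predictor with risk above $\tau_0+8\beta$ is at most $e^{-2\beta^2M}\le2^{-q}$.

Including Sec. A.3, the total failure probability is at most $\delta/2+6\cdot2^{-q}\le\delta$. Otherwise the excess risk is at most

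$$(b+b'+10)\beta<2^{10-K}\le\epsilon.$$

Algorithm 1 uses at most $32M$ samples. Fact 2(b) gives $n=O(K^22^K(d+q))=O(4^K(d+q))$, and $T=O(4^K(\Lambda_K+d+q))$. Since $4^K=O(\epsilon^{-2})$ and $q=O(\log(1/\delta))$, Theorem 1 follows. ∎

## B PROOF OF THEOREM 2

We use binary labels, the $0$–$1$ loss and orthogonal feature states. Quantum learning rules then reduce to randomized classical rules. It suffices to give one class for $d+\log(1/\delta)$ and one for $\gamma_2^2$, and take the harder of the two.

For the first, let every $G^\theta$ be the same basis measurement on $\mathbb C^d$, followed by any deterministic labeling. Fact 5 gives the required bound.

For the second, assume $|\Theta|\ge2$. By Fact 4, there are a subset $\Theta'$ and an ultrametric $\Delta'$ on it with $c\Delta\le\Delta'\le\Delta$ and $\gamma_2(\Theta',\Delta')\ge c\gamma_2(\Theta)$. After rounding down, we may assume that the nonzero values of $\Delta'$ are powers of two. Let $2^{-j_1}$ be the smallest.

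**The class.** Introduce one coordinate for each $0\le j\le j_1$ and each equivalence class of the relation $\Delta'<2^{-j}$. For $s\in\Theta'$, let $\phi(s)$ have entry $2^{-j}$ at its own class on each level $j$, and zeros elsewhere. Then

$$\|\phi(s)\|_1\le2,\qquad\Delta'(s,s')\le\|\phi(s)-\phi(s')\|_2\le\|\phi(s)-\phi(s')\|_1\le4\Delta'(s,s').$$

Features are sign vectors $x$ on these coordinates. Put

$$g_\theta(x)=\max_{s\in\Theta'}\big(\tfrac18\langle\phi(s),x\rangle-\Delta(\theta,s)\big)\in[-\tfrac54,\tfrac14].$$

Predictor $\theta$ outputs $1$ with probability $\frac12+\frac14g_\theta(x)$. This is $\frac14$-Lipschitz in $\theta$, so the class has a metric fine-graining over $\Theta$ of dimension $0$.

The function $s\mapsto\frac18\langle\phi(s),x\rangle$ is $\frac12$-Lipschitz. Hence it agrees with $g_s(x)$ on $\Theta'$, and $g_\theta\le g_s$ whenever $s$ is a point of $\Theta'$ nearest to $\theta$. Let the true label always be $1$. We may then assume that the learner returns some $\hat s\in\Theta'$.

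**The distribution.** Fix a sample size $n$ and draw a standard Gaussian vector $\zeta$. Let the features be the coordinatewise signs of independent draws from $N(\zeta/\sqrt n,I)$. Since $\mathbb E[x_i|\zeta]=\sqrt{2/(\pi n)}\,\zeta_i+O(|\zeta_i|^3n^{-3/2})$, the excess risk is

$$\frac1{32}\sqrt{\frac2{\pi n}}\;\mathsf R+O\big(\|\zeta\|_\infty^3n^{-3/2}\big),\qquad\mathsf R=\max_s\langle\phi(s),\zeta\rangle-\langle\phi(\hat s),\zeta\rangle.\tag{17}$$

Give the learner the underlying Gaussian draws. A sufficient statistic is $\zeta+\zeta'$, where $\zeta'$ is an independent standard Gaussian vector. Thus the posterior mean of $\zeta$ is $(\zeta+\zeta')/2$, which has the law of $\zeta/\sqrt2$.

Put $\mathsf w=\mathbb E\max_s\langle\phi(s),\zeta\rangle$. It follows that $\mathbb E\mathsf R\ge(1-2^{-1/2})\mathsf w$. Fact 4 gives $\mathsf w\ge c\gamma_2(\Theta)$.

Also $0\le\mathsf R\le\max_{s,s'}\langle\phi(s)-\phi(s'),\zeta\rangle$. This maximum has mean $2\mathsf w$. By the Gaussian Poincaré inequality, its variance is at most $\max_{s,s'}\|\phi(s)-\phi(s')\|_2^2\le2\pi\mathsf w^2$. The Paley–Zygmund inequality now gives $\Pr(\mathsf R\ge c\mathsf w)\ge c$.

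For $n\ge n_0(\Theta)$, the remainder in (17) is negligible, uniformly over learners. Every learner therefore has excess risk at least $c\gamma_2(\Theta)/\sqrt n$ with probability at least $c$, for some value of $\zeta$. Taking $n$ to be a small multiple of $\gamma_2(\Theta)^2/\epsilon^2$ completes the proof. ∎

## C STANDARD TOOLS

**Fact 1.** Let $\varphi(x)=x^a$ with $0<a<1$ and $dm(u)=\pi^{-1}\sin(\pi a)\,u^a\,du$, or let $\varphi=\log$ and $dm(u)=du$. For positive invertible $S$, define

$$D\varphi_S[F]=\int_0^\infty(S+u)^{-1}F(S+u)^{-1}dm(u).$$

This map is positive and respects bounded sums of positive operators. It satisfies $D\varphi_S[S]=S\varphi'(S)$ and $D\varphi_{S\otimes I}[F\otimes W]=D\varphi_S[F]\otimes W$. For positive invertible $S'$,

$$\varphi(S')\le\varphi(S)+D\varphi_S[S'-S].$$

Indeed, put $A=(S+u)^{-1}$, $A'=(S'+u)^{-1}$ and $E=S'-S$. Then $\varphi(S')-\varphi(S)=\int(A-A')\,dm$, and $A-A'=AEA-AEA'EA\le AEA$.

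We also use that $\#_a$ is monotone in both arguments [Kubo and Ando, 1980].

**Fact 2.** Let $\mathcal F$ be a class of $[0,1]$-valued functions on a countable set, with pseudo-dimension at most $d$. Let $0<u\le1$.

(a) [Haussler, 1995] For any probability measure, $\mathcal F$ contains an $L_1$ net of radius $u$ and size at most $e(d+1)(2e/u)^d$.

(b) [Li et al., 2001] Given $\lceil c\,((d+1)\log(2/u)+\log(1/\eta))/u\rceil$ independent samples, with probability at least $1-\eta$ every $f\in\mathcal F$ has true mean at most twice its empirical mean plus $u$.

**Fact 3.** [Hoeffding, 1963] The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. In particular, the mean of $k$ sampled bits deviates by $t$ in a given direction with probability at most $e^{-2kt^2}$. A hypergeometric variable $H$ with mean $\mu\le\mu'$ satisfies

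$$\Pr(H\le(1-t)\mu)\le e^{-\mu t^2/2},\qquad\Pr(H\ge\mu'+t)\le e^{-t^2/(2(\mu'+t))}.$$

**Fact 4.** [Talagrand, 1987, Talagrand, 2014]; see also [Mendel and Naor, 2013]. Every finite metric space $\Theta$ has a subset $\Theta'$ that embeds in an ultrametric space with universally bounded distortion and satisfies $\gamma_2(\Theta')\ge c\gamma_2(\Theta)$. For a finite Euclidean set $A$ and a standard Gaussian vector $\zeta$, we have $\mathbb E\max_{a\in A}\langle a,\zeta\rangle\ge c\gamma_2(A,\|\cdot\|_2)$.

**Fact 5.** [Anthony and Bartlett, 1999, Ch. 5] For $\epsilon,\delta$ below a universal constant, agnostic learning of a binary class of VC dimension $d\ge1$ requires at least $c(d+\log(1/\delta))/\epsilon^2$ samples.
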